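# How Many Logits Does Learning-to-Defer with Advice Need? Exact Consistency for Generic Low-Rank Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer with advice chooses among $n=J(K+1)$ expert–advice pairs. Its augmented surrogate is consistent when every pair has a free score. When the expected costs depend on only $r$ latent factors, $r$ scores represent the Bayes rule, and one would expect a narrow output layer to suffice. We prove that it generically does not. For generic costs of rank $r\ge3$ in which every pair can be optimal, every convex comp-sum surrogate, including cross-entropy, is consistent under argmax decoding only at the full width $n-1$. Learning the output layer does not change this. We then allow any surrogate with exponential-type gradients and a nondegenerate, well-separated minimizer, followed by any semialgebraic decoder, such as a ReLU network. For almost every cost model in which $v$ pairs can be optimal, the least dimension admitting a square-root excess-risk bound is exactly $\lceil (v+1)/2\rceil$ at rank two and $v-1$ at every higher rank. Least squares needs only $r$. The proofs use Ax's functional transcendence theorem and the Krull–Schmidt theorem.

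## 1. Introduction

A system that selects both an expert and the information shown to that expert faces a product of two menus. With $J$ experts and $K$ optional advice sources, it has $n=J(K+1)$ actions. Montreuil et al. (2026) showed that a natural family of separated router/query surrogates is inconsistent for this problem, and restored consistency by scoring all $n$ pairs together.

A free score for every pair shares nothing across experts or sources. Their implementation therefore uses the factorized scorer

$$
s(x,(j,k))=\rho_j+\delta_k+\langle \alpha_j+f_j\odot g_k,\;z(x)\rangle, \tag{1}
$$

with a representation $z(x)\in\mathbb R^d$ and embeddings $\alpha_j,f_j,g_k\in\mathbb R^d$. Their Bayes-consistency corollary assumes that the minimizability gaps vanish, which is not guaranteed when $d<n-1$.

Can the composite action space be compressed without losing consistency? We study the most favorable case, in which the expected costs themselves have rank $r\ll n$. A scorer of width $r$ can then reproduce every cost difference, and least squares is consistent at that width. We show that cross-entropy generically admits no compression at all. Its fitted scores bend the boundaries between Bayes regions, and straightening the boundary between two pairs requires a direction that moves only their two scores.

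**Contributions.**

– For generic cost models of rank at least three in which every pair can be optimal, we prove that convex comp-sum surrogates with argmax decoding are consistent only at width $n-1$. This holds for fixed and for learned output layers, even when the costs have the factorized form (1) (Section 4.2, Theorem 5, Corollary 6).

– For generic models of rank at least two and output layers that contain the model, we prove that no semialgebraic decoder restores consistency below width $v-1$. Here $v$ counts the pairs that can be optimal (Theorem 5).

– For almost every cost model, we determine the least dimension in which a regular exponential surrogate with a semialgebraic decoder has a square-root excess-risk bound. The loss and the decoder may both be tailored to the model (Section 4.3, Theorem 8).

## 2. Related Work

Learning-to-Defer was introduced by Madras et al. (2018), and Mozannar & Sontag (2020) gave a consistent augmented surrogate. We build on the advice setting of Montreuil et al. (2026), whose guarantee uses $\mathcal H$-consistency bounds (Awasthi et al., 2022) for comp-sum losses (Mao et al., 2023). We follow the numbering of their workshop version.

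The convex calibration dimension is the least dimension of a consistent convex surrogate (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Least squares bounds it by the rank of the costs (Ramaswamy et al., 2013), so lower bounds from that theory cannot exceed $r$ here. Osokin et al. (2017) study scores restricted to a subspace, and show that the quadratic surrogate remains consistent when the subspace contains the costs. The closest result to ours is that of Nowak-Vila et al. (2019). They observe that conditional random fields with argmax decoding are not calibrated in general, and repair them by decoding the fitted moments. That observation concerns a given set of features. Our lower bounds hold for every choice of features below an exact threshold.

The softmax bottleneck limits the distributions that a narrow layer represents (Yang et al., 2018), and can make the cross-entropy minimizer nonlinear (Zhou & Klindt, 2026). It need not limit the available top-scoring decisions (Grivas et al., 2022; Godey & Artzi, 2026). In our setting the Bayes decision is representable, and the question is whether the loss selects it.

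Our tools are Ax's theorem (Ax, 1971), the Krull–Schmidt theorem, and the classical theory of redrawing a polytope or graph with prescribed edge directions (Shephard, 1963; Whiteley, 1996). We know of no earlier use of the first two in surrogate consistency.

## 3. Preliminaries

**Deferral with advice.** Let $\Pi=[J]\times\{0,\dots,K\}$ and $n=|\Pi|$. An example consists of an input $X$ and a realized cost table $c\in[0,1]^\Pi$, fees included. Write $m(x)=\mathbb E[c\mid X=x]$. A policy $\pi$ has excess risk

$$
\Delta_\ell(\pi)=\mathbb E\big[m_{\pi(X)}(X)-\min_i m_i(X)\big].
$$

Let $e_i$ be the coordinate vectors and $E=\{s\in\mathbb R^\Pi:\sum_i s_i=0\}$. We write $P_V$ for the orthogonal projection onto a subspace $V$. Decoders break ties by smallest index.

**Surrogates and decoders.** A surrogate of dimension $d$ is a loss $\Psi(z;c)\ge0$ with $z\in\mathbb R^d$. For a measurable function $z(\cdot)$, let $\Delta_\Psi(z)$ be its surrogate risk minus the infimum over all such functions.

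A decoder is a map $\operatorname{dec}:\mathbb R^d\to\Pi$. It is *semialgebraic* if its value is determined by the signs of finitely many real polynomials. Examples are the argmax of an affine map, a decision tree with polynomial tests, and the argmax of any finite ReLU network.

**The augmented surrogate.** For $s\in E$ and $p=\operatorname{softmax}(s)$, the comp-sum loss is

$$
\Phi^\tau(s,i)=\frac{p_i^{\tau-1}-1}{1-\tau}\quad(\tau\ne1),\qquad \Phi^1(s,i)=-\log p_i .
$$

It is convex for $\tau\in[0,1]$. The augmented surrogate is $\sum_i w_i\Phi^\tau(s,i)$, where $w_i=\max_l c_l-c_i$. With unrestricted scores it is Bayes consistent for every $\tau\ge0$ (Montreuil et al., 2026, Theorem 8 and Corollary 9).

## 4. Problem Formulation and Surrogate Dimension

We first define low-rank costs and narrow output layers. We then treat the augmented surrogate, and finally allow the loss itself to be redesigned.

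### 4.1. Cost Models and Heads

**Definition 1 (Cost model).** *A cost model of rank $r$ is an $r$-dimensional subspace $W\subseteq E$. A distribution follows $W$ if $m(X)\in W+\mathbb R\mathbf 1$ almost surely. A pair is relevant if it is the unique largest coordinate of some $u\in W$. We write $v$ for the number of relevant pairs.*

The relevant pairs are those that can be uniquely Bayes optimal.

**Definition 2 (Consistency on a model).** *A surrogate and decoder are consistent on $W$ if, for every distribution following $W$, $\Delta_\Psi(z_t)\to0$ implies $\Delta_\ell(\operatorname{dec}\circ z_t)\to0$. They satisfy a square-root bound on $W$ if there is a finite $\Gamma$ such that, for all these distributions and all $z$,*

$$
\Delta_\ell(\operatorname{dec}\circ z)\le\Gamma\sqrt{\Delta_\Psi(z)} .
$$

**Heads.** A *head* of width $d$ is a $d$-dimensional affine subspace $S\subseteq E$. It is the set of centered scores available to a linear output layer with bias. We leave the encoder $z(\cdot)$ unrestricted. The augmented surrogate on $S$ is then a surrogate of dimension $d$. Each choice of embeddings and biases in (1) gives a head of width at most $d$.

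Some special models can be compressed, for example those in which two pairs always have equal costs. The next condition excludes such arithmetic coincidences.

**Definition 3 (Generic model).** *Fix $\tau$ and let $\mathbb F=\mathbb Q(\tau)$. A model $W$ of rank $r$ is generic if $P_W$ maps any $r$ linearly independent vectors of $E\cap\mathbb F^\Pi$ to linearly independent vectors.*

**Proposition 4 (Factorized models are generic).** *Let $3\le r\le n-1$. For $\alpha_j,f_j,g_k\in\mathbb R^r$, let $W$ be spanned by the centered columns of the matrix with rows $\alpha_j+f_j\odot g_k$. For Lebesgue-almost every choice of embeddings, $W$ is generic of rank $r$. On a nonempty open set of embeddings, every pair is relevant.*

The proof is in Appendix B.1.

### 4.2. Narrow Heads Fail

The head $S=W$ represents the costs exactly, yet cross-entropy can fail badly on it. Appendix A gives a rank-three example whose excess risk tends to one as the menus grow. One could hope to repair such a failure with a few more features or with different embeddings. Our first theorem rules out both.

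**Theorem 5 (Full width is necessary).** *Let $\tau\in[0,2)$, let $W$ be generic of rank $r$, and let $S$ be a head. If $\tau>1$, assume $0\in S$.*

1. *Suppose $r\ge3$ and every pair is relevant. The augmented surrogate on $S$ with argmax decoding is consistent on $W$ if and only if $S=E$.*
2. *Suppose $r\ge2$ and $W\subseteq S$. If the augmented surrogate on $S$ is consistent on $W$ with some semialgebraic decoder, then $e_i-e_l\in S$ for all relevant $i,l$. In particular, $S$ has width at least $v-1$.*

We prove this in Appendix B.4. The idea is to move along a line of cost tables on which two pairs tie for best. The fitted scores lie in the head, and their exponentials satisfy the stationarity equations. A correct decision boundary would impose one more algebraic relation. Ax's theorem leaves no room for it unless the head contains $e_i-e_l$.

Training the embeddings lets the head adapt to the distribution. A single distribution defeats this as well.

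**Corollary 6 (Learned heads).** *Let $\tau\in[0,1]$. Let $W$ be generic of rank $3\le r\le n-2$, with every pair relevant. There is a distribution following $W$, with $r$-dimensional inputs and $m$ affine in the input, that has the following property.*

*Take any family of heads of width at most $n-2$ that includes $W$. Let $\mathcal H$ consist of the measurable score functions whose range lies in one of these heads. Then there is $\gamma>0$ such that every $s\in\mathcal H$ within $\gamma$ of the best augmented risk in $\mathcal H$ has excess risk at least $\gamma$ under argmax decoding.*

The proof is in Appendix B.5. By Proposition 4, the corollary applies to the scorer (1) at every width $r\le d\le n-2$, on costs that this scorer represents exactly. The class contains a Bayes policy. Thus the vanishing-gap assumption in Corollary 9 of Montreuil et al. (2026) cannot be replaced by correct specification of the costs.

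### 4.3. The Dimension of Exponential Surrogates

Could another loss of the same kind do better? We now allow arbitrary real coefficients and any number of exponential terms, and we require neither symmetry nor convexity. The conditions concern only the tables in which exactly one pair is correct. Write $\Psi_i(z)=\Psi(z;\mathbf 1-e_i)$.

**Definition 7 (Regular exponential surrogate).** *A surrogate is exponential if there is a positive real-analytic function $\varphi$ such that every coordinate of every $\varphi\nabla\Psi_i$ is a finite real linear combination of functions $e^{\langle\lambda,z\rangle}$ with $\lambda\in\mathbb R^d$.*

*It is regular if $\sum_i\Psi_i$ has a minimizer $z_0$ with positive definite Hessian, and its infimum outside any neighborhood of $z_0$ exceeds its minimum.*

Nonnegatively weighted sums of log-softmax, logistic and exponential losses of affine scores are exponential. They are regular whenever $\sum_i\Psi_i$ has a unique minimizer. This covers such losses as logistic one-versus-all, hierarchical softmax, logistic output codes, and conditional random fields.

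**Theorem 8 (Exact dimension).** *Let $2\le r\le n-1$, and let $W$ be spanned by the centered columns of an $n\times r$ matrix. For Lebesgue-almost every such matrix, the least dimension of a regular exponential surrogate that satisfies a square-root bound on $W$ with some semialgebraic decoder is*

$$
\begin{cases}\lceil (v+1)/2\rceil,& r=2,\\[2pt] v-1,& r\ge3.\end{cases}
$$

We prove this in Appendix B.6. The exceptional null set does not depend on the loss or the decoder, so both may be designed with knowledge of $W$. The square root is the rate of the full augmented cross-entropy. Under standard assumptions it is also the best rate for smooth, locally strongly convex surrogates (Frongillo & Waggoner, 2021).

The lower bound comes from a count of parameters. Although a loss may have arbitrarily many real coefficients, the subspaces on which it can place decision boundaries form one of only countably many configurations. The remaining freedom is a linear map from $W$ to $\mathbb R^d$. Its $rd$ entries must account for the directions of all the Bayes boundaries.

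### 4.4. Three Ways to Compress

The restrictions on the loss, the decoder and the minimizer are each needed. The first two constructions below are due to Ramaswamy et al. (2013) and Nowak-Vila et al. (2019). The third combines the linear bounds for non-convex comp-sum losses (Mao et al., 2023) with a planar embedding.

**Proposition 9 (Consistent narrow surrogates).** *Let $W$ be any model of rank $r$.*

1. *The loss $\|z+P_Wc\|^2$ on $z\in W$, with argmax decoding, satisfies a square-root bound on $W$.*
2. *So does augmented cross-entropy on the head $W$, with the decoder $\arg\max_i\,(P_W\operatorname{softmax}(s))_i$.*
3. *For $\tau\ge2$, there is a head of width at most two on which the augmented surrogate with argmax decoding is consistent for all distributions.*

Appendix B.7 gives the short proofs. The first loss is not exponential, the second decoder evaluates a softmax, and the third construction is not regular. In particular, for bias-free heads and the models of Theorem 5(1), the required width falls from $n-1$ to at most two exactly at $\tau=2$.

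## 5. Conclusion

For generic costs of rank at least three with every pair relevant, the convex augmented surrogates with argmax decoding need the whole composite score space. For almost every model of such rank, no regular exponential loss with a semialgebraic decoder attains a square-root bound in smaller dimension. When the cost model is known, a narrow layer can instead be trained by least squares or decoded through its probabilities.

These results concern exact consistency. We do not quantify the gap $\gamma$ in Corollary 6, and it may be small for wide heads. We also do not claim Theorem 8 without the square-root requirement. The experiments of Montreuil et al. (2026) have at most 15 pairs and hidden layers wider than that. The obstruction arises once the number of pairs outgrows the representation.

# Appendix

## A. Worked Example

**Example 1 (A perfect expert is ignored).** Let $h\ge5$, $J=h+1$ and $K+1=h$. Use 0–1 costs. Expert $J$ is always correct. For $j\le h$, the pair $(j,k)$ is correct with probability

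$$
\tfrac2h\big(\mathbf 1\{j=1\}+\mathbf 1\{k=1\}\big).
$$

This distribution follows the rank-three factorized model $W$ spanned by the centered indicators of $\{j=J\}$, $\{j=1\}$ and $\{j\le h,\,k=1\}$. Some pair is always wrong, so the mean weights $\bar w$ are the success probabilities.

Let $F$ equal $1$ on row $J$. On the remaining $h\times h$ block, let $F_{jk}$ be the product of the block's row and column sums of $\bar w$, divided by the block's total. Then $\log F\in W+\mathbb R\mathbf 1$, and $F-\bar w$ is orthogonal to $W+\mathbb R\mathbf 1$. Hence the centered table $\log F$ minimizes augmented cross-entropy on the head $W$.

The largest entry of $F$ is $F_{11}=(1+1/h)^2$. The selected pair is correct with probability $4/h$, so the excess risk is $1-4/h$.

This model is not generic, and adding the indicator of $(1,1)$ to the head repairs it. Theorem 5 shows that generic models have no such short repair.

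## B. Proofs

We use three published facts.

**Ax's theorem** (Ax, 1971). If $\eta_1,\dots,\eta_q\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t,\eta_1,\dots,\eta_q,e^{\eta_1},\dots,e^{\eta_q})$ has transcendence degree at least $q$ over $\mathbb C(t)$.

**Jacobian criterion** (Lang, 2002, Chapter VIII, §5). Suppose $\zeta_1,\dots,\zeta_q$ satisfy Laurent polynomial equations over a field $\mathbb K$ of characteristic zero. If the Jacobian of these equations at $\zeta$ has rank at least $q'$, then $\mathbb K(\zeta)$ has transcendence degree at most $q-q'$ over $\mathbb K$.

**Krull–Schmidt theorem** (Lang, 2002, Chapter X, §7). A module of finite length is a direct sum of indecomposable modules, uniquely up to isomorphism and order. It therefore has finitely many direct summands up to isomorphism. This applies to a finite-dimensional real vector space with a finite indexed family of subspaces, viewed as a representation of a star quiver.

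**Test distributions.** For $u\in E$ with $\|u\|_\infty<1$, let $\mathbb P_u$ draw $c=\mathbf 1-e_i$ with probability $(1+u_i)/n$. This is an instance of deferral with advice: take label set $\Pi$, 0–1 loss and no fees, and let expert $j$ answer $(j,k)$ under advice $k$.

For $u\in W$, this distribution follows $W$. Pair $i$ has excess cost $(\max_l u_l-u_i)/n$, and the surrogate risk is

$$
C(z,u)=\frac1n\sum_i(1+u_i)\Psi_i(z).
$$

For the augmented surrogate, $\Psi_i=\Phi^\tau(\cdot,i)$. Taking a single input shows that a consistent decoder maps every minimizer of $C(\cdot,u)$ into $\arg\max u$.

**The cost polytope.** Put $b_i=P_We_i$ and $Q=\operatorname{conv}\{b_i\}$, so that $u_i=\langle u,b_i\rangle$ for $u\in W$. If $W$ is generic, any $r+1$ of the $b_i$ are affinely independent. The same holds for almost every matrix in Theorem 8.

In these cases $Q$ is simplicial, and its vertices are the relevant pairs. For $r\ge2$ and an edge $e=\{i,l\}$, the *wall* $\{u\in W:\arg\max u=\{i,l\}\}$ is a nonempty relatively open cone in the hyperplane

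$$
W_e=\{u\in W:u_i=u_l\}.
$$

### B.1. Proof of Proposition 4

**Proof.** Fix independent $\lambda^1,\dots,\lambda^r\in E\cap\mathbb F^\Pi$. The polynomials $\sum_{j,k}\lambda^a_{jk}(\alpha_j+f_jg_k)$ in scalar variables are linearly independent, because the monomials $f_jg_k$ are distinct. The determinant obtained by evaluating them at $r$ independent sets of variables is therefore a nonzero polynomial.

Where this determinant is nonzero, $W$ has rank $r$ and the vectors $P_W\lambda^a$ are independent. There are countably many choices of the $\lambda^a$, which proves the first claim.

Relevance of every pair is an open condition, so one example in three coordinates suffices. Let the $\alpha_j$ be distinct unit vectors with positive entries. Let the $g_k$ be distinct unit vectors orthogonal to $(1,1,1)$, and put $f_j=\varepsilon/\alpha_j$ entrywise. For $\theta=\alpha_j+\varepsilon\,\alpha_j\odot g_k$,

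$$
\langle\theta,\alpha_j+f_j\odot g_{k'}\rangle=\langle\theta,\alpha_j\rangle+\varepsilon^2\langle g_k,g_{k'}\rangle .
$$

This is uniquely largest at $k'=k$, and it tends to $1$ as $\varepsilon\to0$. The entries in any other row $j'$ tend to $\langle\alpha_j,\alpha_{j'}\rangle<1$. So every pair is relevant for small $\varepsilon>0$. ■

### B.2. The Splitting Lemma

**Lemma 10 (Local minimizers).** *For a regular exponential surrogate and all small $u$, the function $C(\cdot,u)$ has a unique minimizer $z(u)$, which is analytic in $u$. Uniformly for $(z,u)$ near $(z_0,0)$,*

$$
C(z,u)-C(z(u),u)=O(\|z-z(u)\|^2).
$$

**Proof.** Choose a closed ball around $z_0$ on which the Hessian of $C(\cdot,u)$ is positive definite for all small $u$. Since $\Psi_i\ge0$,

$$
(1-\|u\|_\infty)\,C(z,0)\le C(z,u)\le(1+\|u\|_\infty)\,C(z,0).
$$

By regularity, every point outside the ball is worse than $z_0$ when $u$ is small. The analytic implicit function theorem gives a critical point inside the ball, and it is the unique minimizer. Taylor's theorem gives the estimate. ■

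List the frequencies $\lambda$ of Definition 7 as the rows of an $N\times d$ matrix $A$. Extra rows are allowed. Then

$$
\varphi(z)\nabla_zC(z,u)=M(u)\exp\big(A(z-z_0)\big), \tag{2}
$$

where $\exp$ acts entrywise and $M(u)$ is a $d\times N$ matrix affine in $u$. Differentiating at $(z_0,0)$ shows that $M(0)A$ is a positive multiple of the Hessian, so it is invertible. Consequently $A$ is injective and

$$
\mathbb R^N=Y\oplus U,\qquad Y=\operatorname{im}A,\quad U=\ker M(0). \tag{3}
$$

For a direction $u$, let $y(t)=A(z(tu)-z_0)$. Let $L_u\subseteq\mathbb R^N$ be the common kernel of the rational linear functionals that vanish on $y(t)$ for all small $t$. This subspace has a rational basis.

We call a curve germ *Zariski dense* in an affine space containing it if no nonzero polynomial on that space vanishes along the germ.

**Lemma 11 (Splitting).** *For every $u$,*

$$
L_u=(L_u\cap Y)\oplus(L_u\cap U),
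$$

*and $y(t)$ is Zariski dense in $L_u\cap Y$.*

**Proof.** Write $L=L_u$ and $q=\dim L$. The case $q=0$ is trivial. Let the columns of an integer matrix $R$ form a basis of $L$, and write $y(t)=R\eta(t)$. The series $\eta_1,\dots,\eta_q$ vanish at zero. They are independent over $\mathbb Q$ by the definition of $L$. Put $\zeta=\exp\eta$.

The entries of $\exp y$ are Laurent monomials in $\zeta$. Hence the stationarity equations $M(tu)\exp y=0$ are Laurent polynomial equations for $\zeta$ over $\mathbb C(t)$.

Their Jacobian in $\zeta$ equals $M(0)R$ at $t=0$. That matrix has rank $q-\dim(L\cap U)$, and the rank over $\mathbb C((t))$ is at least as large. The Jacobian criterion gives

$$
\operatorname{trdeg}_{\mathbb C(t)}\mathbb C(t,\zeta)\le\dim(L\cap U).
$$

Since $y(t)\in L\cap Y$, we also have

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(\eta)\le\dim(L\cap Y), \tag{4}
$$

with strict inequality unless $y(t)$ is Zariski dense in $L\cap Y$. Ax's theorem and $Y\cap U=\{0\}$ now give

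$$
q\le\operatorname{trdeg}_{\mathbb C(t)}\mathbb C(t,\eta,\zeta)\le\dim(L\cap Y)+\dim(L\cap U)\le q .
$$

Equality must hold throughout, including in (4). This proves both claims. ■

**Lemma 12 (Decoders along dense curves).** *Let an analytic germ $z(t)$ be Zariski dense in an affine space $Z$. For every sufficiently small $t>0$, a semialgebraic decoder is constant on a neighborhood of $z(t)$ in $Z$.*

**Proof.** Multiply those defining polynomials of the decoder that do not vanish identically on $Z$. Along the curve, the product is a nonzero analytic function of $t$. It is therefore nonzero for all small $t>0$. At such points, every defining polynomial has locally constant sign on $Z$. ■

### B.3. Two Lemmas on Edges

The first lemma is classical (Shephard, 1963).

**Lemma 13 (Parallel edges).** *Let $Q$ be a simplicial polytope of dimension $r\ge3$ with vertices $b_i$. If points $b_i'$ satisfy $b_i'-b_l'\in\mathbb R(b_i-b_l)$ for every edge, then $b_i'=\kappa b_i+b$ for one scalar $\kappa$ and one vector $b$.*

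**Proof.** Write $b_i'-b_l'=\kappa_{il}(b_i-b_l)$. Summing around a triangle shows that its three multipliers agree. Each facet is a simplex of dimension at least two, so all its edges have the same multiplier. Adjacent facets share an edge, and the facet adjacency graph is connected. Hence all multipliers agree, and connectedness of the edge graph finishes the proof. ■

We next check that the augmented surrogate on the heads of Theorem 5 is regular and exponential. On $E$,

$$
n\Big(\sum_i e^{s_i}\Big)^{\tau}\frac{\partial C}{\partial s_l}
=e^{s_l}\sum_i(1+u_i)e^{(\tau-1)s_i}-(1+u_l)e^{(\tau-1)s_l}\sum_ie^{s_i}. \tag{5}
$$

So it is exponential, with frequencies in $\mathbb F^\Pi$. Expanding (5) gives

$$
\nabla C(0,u)=-n^{-\tau}u,\qquad \nabla^2C(0,0)=n^{-\tau}(2-\tau)\,I_E. \tag{6}
$$

For $\tau\le1$, the loss $\Phi^\tau(\cdot,i)$ is a convex function, with positive derivative, of $-\log p_i$. It is also at least $-\log p_i$. Hence $C(\cdot,u)$ is coercive and has positive definite Hessian on $E$, and every head is regular.

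For $1<\tau<2$, the sum $\sum_ip_i^{\tau-1}$ has the uniform vector as its unique maximizer on the compact simplex. Together with (6), this makes every head through the origin regular.

Write $s(u)$ for the minimizer on the head. If the head is a linear subspace $V$, then (6) gives

$$
s(u)=\frac{P_Vu}{2-\tau}+O(\|u\|^2). \tag{7}
$$

**Lemma 14 (Bent walls).** *Let $\tau\in[0,2)$, let $W$ be generic of rank $r\ge2$, and let $V\supseteq W$ be a linear head. Suppose $e=\{i,l\}$ is an edge of $Q$ with $e_i-e_l\notin V$. Then there is $u$ in its wall such that $t\mapsto s(tu)$ is Zariski dense in $V$.*

**Proof.** Let $\lambda\in E\cap\mathbb F^\Pi$ not be a multiple of $e_i-e_l$. By genericity, $P_W\lambda$ and $b_i-b_l$ are independent, so $\lambda$ does not vanish on $W_e$. There are countably many such $\lambda$. Choose $u$ in the wall orthogonal to none of them.

Apply (2) to the full gradient (5), obtaining $\widehat A:E\to\mathbb R^N$ and $\widehat M(u)$. By (6), $\widehat M(0)\widehat A$ is a positive multiple of $I_E$. On the head $V$, we may take $A=\widehat A|_V$ and $M=P_V\widehat M$.

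By (7) and $u\in V$, we have $\widehat Au\in L_u$. A rational functional that annihilates $L_u$ therefore pulls back, after centering, to a vector of $E\cap\mathbb F^\Pi$ orthogonal to $u$. That vector is a multiple of $e_i-e_l$. It follows that $\widehat A^{-1}(L_u)$ is either $E$ or

$$
H=\{s\in E:s_i=s_l\}.
$$

Suppose it is $H$, and let $s\in H$. By Lemma 11, $\widehat As=\widehat As'+y'$ with $s'\in V\cap H$ and $y'\in U$. Applying $P_V\widehat M(0)$ gives $P_Vs=s'$. Thus $P_VH\subseteq H$.

Since $P_V$ is self-adjoint, $e_i-e_l$ is then one of its eigenvectors. It lies in $V$ or is orthogonal to $V$. The first case is excluded by hypothesis. The second is excluded because $W\subseteq V$ and $b_i\ne b_l$.

Hence $\widehat A^{-1}(L_u)=E$. Then $L_u\cap Y=Y$, and Lemma 11 gives the claim. ■

### B.4. Proof of Theorem 5

The following lemma also serves for learned heads.

**Lemma 15 (Rigidity).** *Assume the hypotheses of Theorem 5(1). Suppose that $i\in\arg\max s(u)$ for all small $u\in W$ with unique maximizer $i$. Then either $S=E$, or $S$ is a linear subspace orthogonal to $W$.*

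**Proof.** Every pair is relevant, so any maximizer of $u$ can be made unique by an arbitrarily small perturbation in $W$. By continuity,

$$
\arg\max u\subseteq\arg\max s(u)\quad\text{for all small }u\in W. \tag{8}
$$

At $u=0$ this gives $s(0)=0$. So $S$ is a linear subspace $V$.

Put $b_i'=P_WP_Ve_i$, so that $(P_Vu)_i=\langle u,b_i'\rangle$ for $u\in W$. By (7) and (8), $b_i'-b_l'$ is orthogonal to the wall of each edge $\{i,l\}$. It is therefore a multiple of $b_i-b_l$.

Both families of points sum to zero, so Lemma 13 gives $b_i'=\kappa b_i$ for all $i$. Equivalently, $P_Vu=\kappa u$ on $W$. Since $P_V$ is a projection, $\kappa\in\{0,1\}$.

If $\kappa=0$, then $V\perp W$. Suppose $\kappa=1$, so that $W\subseteq V$. For each edge $\{i,l\}$, the function $s_i-s_l$ is a nonzero polynomial on $V$. By (8) and analyticity, it vanishes along $s(tu)$ for every $u$ in the wall. Lemma 14 forces $e_i-e_l\in V$. The edge graph is connected and contains every pair, so $V=E$. ■

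**Proof of Theorem 5(1).** Consistency for $S=E$ is the result of Montreuil et al. (2026) recalled in Section 3. Conversely, consistency implies the hypothesis of Lemma 15. If $S$ were a linear subspace orthogonal to $W$, then (6) would give $s(u)=0$ for all small $u\in W$. The decision would be constant, although different pairs can be uniquely optimal. Hence $S=E$. ■

**Proof of Theorem 5(2).** The head contains $W$, so it is linear. Suppose $e_i-e_l\notin S$ for some edge $\{i,l\}$. By Lemmas 14 and 12, there are $u$ in its wall and a small $t>0$ such that the decoder is constant near $s(tu)$ in $S$.

Every neighborhood of $tu$ in $W$ contains a point where $i$ is uniquely optimal and a point where $l$ is uniquely optimal. Since $s(\cdot)$ is continuous, this contradicts consistency. So $S$ contains all edge differences, and connectedness of the edge graph gives the claim. ■

### B.5. Proof of Corollary 6

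**Proof.** Let $X$ be uniform on $\{u\in W:\|u\|_\infty\le1/2\}$. Given $X=u$, draw the costs from $\mathbb P_u$. On each head $S$, the function $C(\cdot,u)$ has a unique minimizer $s_S(u)$, which is continuous in $u$.

If the claim fails, there are $s_t\in\mathcal H$, with ranges in heads $S_t$, whose surrogate risks tend to the infimum $\mathcal E^*$ over $\mathcal H$ and whose excess risks tend to zero.

We have $C(s,u)\ge C(s,0)/2$, and the right side is coercive. Hence all the $S_t$ meet a fixed ball. By compactness of the Grassmannian, a subsequence of the $S_t$ converges to a head $S$ of width at most $n-2$.

Each $s_{S_t}$ belongs to $\mathcal H$. So the nonnegative difference $C(s_t(u),u)-C(s_{S_t}(u),u)$ tends to zero in mean. The conditional excess cost does too. Along a further subsequence, both tend to zero for almost every $u$.

Fix such a $u$. Every point of $S$ is a limit of points of $S_t$, so

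$$
\limsup_t C(s_t(u),u)\le C(s_S(u),u).
$$

Coercivity and uniqueness give $s_t(u)\to s_S(u)$. If $u$ has a unique maximizer $i$, then $s_t(u)$ eventually decodes to $i$, so $i\in\arg\max s_S(u)$. By continuity, this holds for every small $u$ with a unique maximizer.

Since $S\neq E$, Lemma 15 shows that $S$ is linear and orthogonal to $W$. By (6) and convexity, $s_S\equiv0$. Fatou's lemma gives $\mathcal E^*\ge\mathbb E\,C(0,X)$.

However, $\nabla C(0,u)$ is a nonzero vector of $W$ for $u\ne0$. The function $s_W\in\mathcal H$ therefore has risk strictly below $\mathbb E\,C(0,X)$. This is a contradiction. ■

### B.6. Proof of Theorem 8

Let $B$ be the matrix defining $W$, with rows $\beta_i\in\mathbb R^r$. We discard the null set on which these rows are not in general affine position. Identify $\theta\in\mathbb R^r$ with the centered vector $B\theta\in W$. Then $W_e=(\beta_i-\beta_l)^\perp$ for each edge $e=\{i,l\}$.

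#### B.6.1. Each boundary comes from a rational subspace

Fix a regular exponential surrogate of dimension $d$ and a semialgebraic decoder satisfying a square-root bound on $W$. Let $T:W\to Y$ be the derivative at zero of $u\mapsto A(z(u)-z_0)$.

**Lemma 16 (Recovering the boundaries).** *For every edge $e$, there is $u$ in its wall with $T^{-1}(L_u)=W_e$.*

**Proof.** Choose $u$ in the wall so that every rational functional vanishing at $Tu$ vanishes on $T(W_e)$. This excludes only countably many proper subspaces of $W_e$. Since $Tu\in L_u$, we obtain $T(W_e)\subseteq L_u$. It remains to exclude $T(W)\subseteq L_u$.

Suppose that inclusion holds, and let $Z=z_0+A^{-1}(L_u)$. By Lemmas 11 and 12, for each small $t>0$ the decoder has a constant value on a neighborhood of $z(tu)$ in $Z$. Call this value $o$.

Write $e=\{i,l\}$, and fix $\nu\in W$ with $\nu_i-\nu_l=1$. For one choice of sign and all small $\delta>0$, the pair $o$ has excess cost at least $\delta/n$ at $u'=tu\pm\delta\nu$. Indeed, if $o\in\{i,l\}$, choose the sign that favors the other endpoint. Otherwise $o$ is already strictly suboptimal at $tu$.

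The component of the derivative of $z|_W$ normal to $Z$ vanishes at zero, because $T(W)\subseteq L_u$. It is therefore $O(t+\delta)$ on the segment from $tu$ to $u'$. Let $z'$ be the orthogonal projection of $z(u')$ onto $Z$. Since $z(tu)\in Z$,

$$
\|z'-z(u')\|=O\big(\delta(t+\delta)\big),
$$

with a constant independent of $t$ and $\delta$.

As $\delta\to0$ we have $z'\to z(tu)$, so $z'$ decodes to $o$ for small $\delta$. Apply the square-root bound to the score $z'$ under $\mathbb P_{u'}$. With Lemma 10, it gives $\delta/n\le O(\delta(t+\delta))$. Divide by $\delta$, let $\delta\to0$, and then let $t\to0$. This is a contradiction. ■

#### B.6.2. The lower bound

**Countably many configurations.** For each edge $e$, let $L_e$ be the rational subspace supplied by Lemma 16. The decomposition (3) is the same for all edges. Lemma 11 therefore gives a direct sum of systems of subspaces:

$$
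\big(\mathbb R^N;(L_e)_e\big)=\big(Y;(L_e\cap Y)_e\big)\oplus\big(U;(L_e\cap U)_e\big).
$$

Over all $N$ and all edge sets, only countably many rational systems can appear on the left. Each has finitely many direct summands up to isomorphism, by Krull–Schmidt. Fix a representative $(\mathbb R^d;(Z_e)_e)$ of every such summand, together with a basis of each $Z_e^\perp$. This countable list does not depend on the model, the loss or the decoder.

Compose $T$ with an isomorphism onto the relevant representative. We obtain a $d\times r$ matrix $T'$ such that $W_e=T'^{-1}(Z_e)$ for every edge. Since $W_e$ is a hyperplane, some vector $\lambda_e$ in the chosen basis of $Z_e^\perp$ satisfies

$$
0\ne T'^{\top}\lambda_e\in\mathbb R(\beta_i-\beta_l).
$$

Let $\Theta(B)$ be the tuple of edge directions $\mathbb R(\beta_i-\beta_l)$, a point in a product of projective spaces. We have shown that $\Theta(B)$ is determined by one of countably many tuples $(\lambda_e)_e$ and by $T'$ up to scale.

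Thus, for each edge set, $\Theta(B)$ lies in a fixed set $\Sigma_d$ that is a countable union of smooth images of open subsets of the sphere $S^{rd-1}$. The Hausdorff dimension of $\Sigma_d$ is at most $rd-1$.

**The rank of the direction map.** The vertices and edges are locally constant among matrices in general position. A perturbation $\dot B$ lies in the kernel of the derivative of $\Theta$ exactly when $\dot\beta_i-\dot\beta_l\in\mathbb R(\beta_i-\beta_l)$ for every edge. Only the $v$ vertex rows matter.

For $r\ge3$, Lemma 13 shows that these perturbations of the vertex rows are translations and dilations. So $\Theta$ has constant rank $rv-r-1$.

For $r=2$, such a perturbation consists of a translation and $v$ edge multipliers subject to two independent closure equations. The kernel on the vertex rows has dimension $v$, so $\Theta$ has constant rank $v$.

By the constant rank theorem and Fubini's theorem, $\Theta^{-1}(\Sigma_d)$ is null whenever $rd-1$ is smaller than this rank. Outside a null set of matrices, we conclude that

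$$
rd-1\ge rv-r-1\quad(r\ge3),\qquad 2d-1\ge v\quad(r=2).
$$

These are the claimed lower bounds.

#### B.6.3. The upper bound

Given $\xi_0,\dots,\xi_d\in W$ with $\|\xi_a\|_1\le1/2$, define a loss on centered vectors $z\in\mathbb R^{d+1}$ by

$$
\Psi(z;c)=-\sum_{a=0}^d\big(1-\langle\xi_a,c\rangle\big)\log\operatorname{softmax}(z)_a .
$$

This is a regular exponential surrogate of dimension $d$.

Fix an input. Put $\omega_a=1-\langle\xi_a,m\rangle$, and let $\Delta$ be the conditional surrogate excess. Then $\Delta$ equals $\|\omega\|_1$ times $\operatorname{KL}(\omega/\|\omega\|_1\,\|\,\operatorname{softmax}(z))$. By Pinsker's inequality, $z_a\ge z_{a'}$ implies $\omega_{a'}-\omega_a\le\sqrt{2\|\omega\|_1\Delta}$.

For distributions following $W$, we have $\langle b_i-b_l,m\rangle=m_i-m_l$. Hence, if $\xi_a-\xi_{a'}=\kappa(b_i-b_l)$ with $\kappa>0$, then

$$
z_a\ge z_{a'}\ \Longrightarrow\ m_i-m_l\le\kappa^{-1}\sqrt{3(d+1)\Delta}. \tag{9}
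$$

**Rank at least three.** Take the $\xi_a$ to be the $v$ vertices of $Q$, scaled by a common small positive factor, and decode by argmax. Then $d=v-1$, and (9) bounds the conditional excess cost by $O(\sqrt\Delta)$.

**Rank two.** Let $d=\lceil(v+1)/2\rceil$. For almost every model, the $v$ edges of the polygon $Q$ have distinct directions. Add one further direction if needed, so that there are $2d-1$.

We use a standard construction for planar direction networks (Whiteley, 1996). Choose distinct $\xi_0,\xi_1$ whose difference has the first direction. For $2\le a\le d$, let $\xi_a$ be the intersection of the line through $\xi_0$ in direction $2a-2$ with the line through $\xi_1$ in direction $2a-1$. This point differs from $\xi_0$ and $\xi_1$. Finally, scale all the points down.

Every edge vector is now a positive multiple of some $\xi_a-\xi_{a'}$. Orient each edge toward the endpoint favored by the corresponding comparison of logits, breaking ties in a fixed way. By (9), following an arrow increases the cost by at most $O(\sqrt\Delta)$. The decoder returns the first vertex with two incoming arrows, or the first vertex if there is none. It is semialgebraic.

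If the returned vertex $i$ has two incoming arrows, each $b_l-b_i$ is a nonnegative combination of the two edge vectors leaving $b_i$. So $m_i-m_l\le O(\sqrt\Delta)$ for all $l$. If no such vertex exists, the arrows form a directed cycle. Following them from an optimal vertex gives the same bound.

In both cases the constants depend only on $W$ and the chosen points. Jensen's inequality turns the conditional bound into a square-root bound. This completes the proof of Theorem 8. ■

### B.7. Proof of Proposition 9

**Proof.** Fix an input. Let $i$ be a Bayes pair, $l$ the decoded pair, $\bar w$ the mean weights, and $\Delta$ the conditional surrogate excess. It suffices to prove conditional bounds and integrate.

1. The minimizer is $z^*=-P_Wm$, and $\Delta=\|z-z^*\|^2$. Since $z_l\ge z_i$, we have $m_l-m_i=z_i^*-z_l^*\le\sqrt{2\Delta}$.

2. If $\bar w=0$, all pairs are optimal. Otherwise put $q=\bar w/\|\bar w\|_1$ and $\xi=b_i-b_l\in W$. The decoder gives $\langle p,\xi\rangle\le0$, while $m_l-m_i=\|\bar w\|_1\langle q,\xi\rangle$. The coordinates of $\xi$ span an interval of length at most $2$. Comparing $s$ with $s+t\xi$ and applying Hoeffding's lemma gives
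$$
\Delta\ge\|\bar w\|_1\sup_t\Big(t\langle q-p,\xi\rangle-\tfrac{t^2}{2}\Big)=\tfrac12\|\bar w\|_1\langle q-p,\xi\rangle^2 .
$$
Hence $m_l-m_i\le\sqrt{2n\Delta}$.

3. Embed the pairs as distinct points of the unit circle. The softmax can then approach any point mass. For $\tau\ge2$, we have $\sum_o\bar w_op_o^{\tau-1}\le\sum_o\bar w_op_o\le\bar w_i$, and the first sum can approach $\bar w_i$. Since $p_l\ge1/n$,
$$
(\tau-1)\Delta\ge\bar w_i-\sum_o\bar w_op_o\ge\frac{m_l-m_i}{n}.
$$
This is a linear excess-risk bound, which implies consistency. ■
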